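# A SHORT PROOF OF ASYMPTOTIC DOMINANCE FOR CONDITIONAL LATIN HYPERCUBE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Avramidis and Wilson (1993) state that conditional expectation combined with Latin hypercube sampling asymptotically dominates four other variance reduction strategies. Their setting has separable controls built from independent inputs sampled by inversion, a conditioning vector drawn from the inputs, and nonsingular conditioned controls. We give a short, self-contained treatment of this theorem for all square-integrable responses. The main difficulty, the central limit theorem for Latin hypercube sampling, is reduced to the classical one by a rank coupling and a calculation involving only two runs. Three of the four comparisons hold as stated. The fourth, against Latin hypercube sampling alone, fails for some sampling plans that the printed statement allows. We determine exactly when it holds. In particular, it holds whenever the remaining inputs are generated from the conditioning vector and fresh random numbers.

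## 1 INTRODUCTION

The main result of Avramidis and Wilson (1993), henceforth AW, is their Proposition 5. It concerns conditional expectation (CE), control variates (CV), and Latin hypercube sampling (LH). For a bounded response, and under conditions recalled in Section 2, it asserts that CE+LH asymptotically dominates CE+CV, CE, CV, and LH. AW refer to a technical report for the proof (Avramidis and Wilson 1992), and a journal version appeared later (Avramidis and Wilson 1996). We have not seen the full text of either, so our remarks on hypotheses apply only to the 1993 statement.

Asymptotic dominance is defined through normal limits, so most of the work lies in the central limit theorem (CLT) for Latin hypercube samples. Stein (1987) identified the limiting variance by splitting the response into an additive part and a residual. Owen (1992) proved the CLT for bounded responses by analyzing moments of every order, a method extended by He and Qian (2014). Loh (1996) obtained it from a Berry–Esseen-type bound under a finite third moment, and this is the version quoted by Hakimi (2025). Once the CLT is available, the comparisons concern projections; see Szechtman (2006) for this view of variance reduction.

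We use none of these limit theorems. We build the Latin hypercube sample from the ranks of an independent sample and show that, after the additive part is removed, the two samples give nearly the same sum. Only second moments are computed.

The ingredients have a history. Approximating a rank statistic in mean square by an independent sum is the method of Hájek (1961). Building Latin hypercubes from ranks goes back to Stein (1987). For that construction, Packham and Schmidt (2010) and Aistleitner, Hofer, and Tichy (2012) proved CLTs through the empirical copula process, assuming a response of bounded variation. The joint law of two Latin hypercube points underlies the variance calculations of McKay, Beckman, and Conover (1979) and Stein (1987). Our contribution is the short argument that combines these ideas, together with the correction to the fourth comparison. The CLT for square-integrable responses is not claimed as a new fact, since it also follows from the results of Owen and Stein by truncation.

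Section 2 sets out the estimators, and Section 3 proves the CLT. Section 4 derives the comparisons and explains why one of them needs a further condition. Section 5 treats activity networks, and Section 6 concludes.

## 2 NOTATION AND BACKGROUND

Let $\mathbf U=(U_1,\dots,U_d)$ be uniform on $(0,1)^d$, with $d$ fixed. A *sampling plan* $\mathbf H$ produces the inputs $\mathbf V=(V_1,\dots,V_p)=\mathbf H(\mathbf U)$. The response is $Y=f(\mathbf V)=y(\mathbf U)$, where $E[Y^2]<\infty$, and the estimand is $\theta=E[Y]$. We identify a function $w$ on the cube with the random variable $W=w(\mathbf U)$. We write $\|W\|^2=E[W^2]$ and, for a subspace $\mathcal S$ of $L^2$,
$$\delta(W,\mathcal S)=\inf_{S\in\mathcal S}\|W-S\|^2 .$$

An estimator $\hat\theta(n)$ has *variance parameter* $\sigma^2\ge 0$ if $n^{1/2}[\hat\theta(n)-\theta]\xrightarrow{\mathcal D}N(0,\sigma^2)$. One estimator *asymptotically dominates* another if both have variance parameters and that of the first is no larger.

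### 2.1 Conditional Expectation

The conditioning vector consists of some of the inputs:
$$\mathbf X=(V_j:j\in J_X). \tag{1}$$
Let $I_X$ index the random numbers used to generate $\mathbf X$, and put $Z=E[Y\mid\mathbf X]=z(\mathbf U)$. The estimator $\hat\theta_{\rm CE}(n)$ averages $n$ independent copies of $Z$, so its variance parameter is $\sigma^2_{\rm CE}=\operatorname{Var}(Z)$.

### 2.2 Control Variates

The controls $\mathbf C=(C_1,\dots,C_q)$ have finite variances and are *separable*:
$$C_k=\sum_{j\in J_C}\phi_{k,j}(V_j),\qquad k=1,\dots,q. \tag{2}$$
As part of (2), the inputs $V_j$ with $j\in J_C$ are mutually independent and are independent of the remaining inputs. They are generated by inversion, $V_j=F_j^{-1}(U_j)$. Independence and Fubini's theorem show that each summand in (2) is square integrable.

Put $\mathbf D=E[\mathbf C\mid\mathbf X]$, and suppose that its covariance matrix $\boldsymbol\Sigma_D$ is positive definite. Then so is $\boldsymbol\Sigma_C$, because conditioning cannot increase the variance of a linear combination. Define
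$$\mathcal C=\operatorname{span}\{1,C_1,\dots,C_q\},\qquad \mathcal D=\operatorname{span}\{1,D_1,\dots,D_q\}.$$

From $n$ independent runs we form $\hat\theta_{\rm CV}(n)=\bar Y-\hat{\mathbf b}(\bar{\mathbf C}-E[\mathbf C])^T$, where $\hat{\mathbf b}$ is the sample regression coefficient (zero if the sample covariance matrix is singular). The estimator $\hat\theta_{\rm CE+CV}(n)$ is formed in the same way from $(Z,\mathbf D)$.

By the law of large numbers, $\hat{\mathbf b}$ converges to the population regression coefficient. Since $n^{1/2}(\bar{\mathbf C}-E[\mathbf C])$ is bounded in probability, replacing $\hat{\mathbf b}$ by its limit changes the estimator by $o_P(n^{-1/2})$. The classical CLT therefore gives the familiar parameters (Nelson 1990)
$$\sigma^2_{\rm CV}=\delta(Y,\mathcal C),\qquad \sigma^2_{\rm CE+CV}=\delta(Z,\mathcal D). \tag{3}$$

EXAMPLE 1. Take $d=p=4$, with $V_j=U_j$ for $j\le3$ and $V_4=\max\{U_3,U_4\}$. Let
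$$Y=V_3+\tfrac12V_1V_2,\qquad C=V_1+V_2,\qquad \mathbf X=(V_1,V_4).$$
Given $V_4$, the variable $U_3$ is equally likely to equal $V_4$ or to be uniform on $(0,V_4)$. Hence $Z=\frac34V_4+\frac14V_1$. Also $D=V_1+\frac12$, which has positive variance. ∎

### 2.3 Latin Hypercube Sampling

A Latin hypercube sample $\mathbf U^{(1)},\dots,\mathbf U^{(n)}$ has coordinates
$$U_j^{(i)}=\frac{\pi_j(i)-1+\eta_{ij}}{n}, \tag{4}$$
where the $\pi_j$ are uniform random permutations of $\{1,\dots,n\}$, the $\eta_{ij}$ are uniform on $(0,1)$, and all of these are independent. The estimators $\hat\theta_{\rm LH}(n)$ and $\hat\theta_{\rm CE+LH}(n)$ average $y(\mathbf U^{(i)})$ and $z(\mathbf U^{(i)})$, respectively. The second ignores the coordinates outside $I_X$.

Let $\mathcal A$ be the space of *additive* functions $\sum_j a_j(u_j)$ with each $a_j$ square integrable. For $W\in L^2$ define
$$AW=E[W]+\sum_{j=1}^d\bigl(E[W\mid U_j]-E[W]\bigr),\qquad RW=W-AW .$$
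Independence gives $E[RW\mid U_j]=0$ for every $j$. Thus $A$ is the orthogonal projection onto $\mathcal A$, and $\|RW\|^2=\delta(W,\mathcal A)$.

## 3 A CENTRAL LIMIT THEOREM BY RANK COUPLING

Let $\boldsymbol\xi^{(1)},\dots,\boldsymbol\xi^{(n)}$ be independent and uniform on the cube, and independent of the $\eta_{ij}$. In (4), take $\pi_j(i)$ to be the rank of $\xi_j^{(i)}$ among $\xi_j^{(1)},\dots,\xi_j^{(n)}$. These ranks form independent uniform permutations, so (4) is a Latin hypercube sample. The pairs $(\boldsymbol\xi^{(i)},\mathbf U^{(i)})$ are exchangeable, and each member of a pair is uniform on the cube.

PROPOSITION 1. *Let $w\in L^2((0,1)^d)$ have mean $\mu$ and residual $r=Rw$. Then*
$$\Bigl\|\sum_{i=1}^n\bigl[w(\mathbf U^{(i)})-\mu\bigr]-\sum_{i=1}^n r(\boldsymbol\xi^{(i)})\Bigr\|^2=o(n). \tag{5}$$
*Consequently $n^{-1/2}\sum_i[w(\mathbf U^{(i)})-\mu]$ converges in distribution to $N(0,\|r\|^2)$, and its variance tends to $\|r\|^2$.*

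PROOF. *Step 1: paired points give close values.* We claim that
$$\|g(\mathbf U^{(1)})-g(\boldsymbol\xi^{(1)})\|\to0\qquad\text{for every } g\in L^2. \tag{6}$$
Given $\xi_j^{(1)}$, the count $\pi_j(1)-1$ is binomial with parameters $n-1$ and $\xi_j^{(1)}$. By Chebyshev's inequality, $\mathbf U^{(1)}-\boldsymbol\xi^{(1)}\to\mathbf 0$ in probability. This proves (6) when $g$ is continuous on the closed cube. Such functions are dense in $L^2$, and replacing $g$ by $\tilde g$ changes the norm in (6) by at most $2\|g-\tilde g\|$. The claim follows.

*Step 2: the additive part is negligible.* Put $a=Aw$, and condition on the whole sample $\boldsymbol\xi$. The points $\mathbf U^{(i)}$ are then independent. In each coordinate, exactly one of them is uniform on each of the $n$ strata. Since $a$ is additive, $\sum_i a(\mathbf U^{(i)})$ has conditional mean $n\mu$. The conditional mean is the best mean-square predictor, so (6) gives
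$$\Bigl\|\sum_i a(\mathbf U^{(i)})-n\mu\Bigr\|^2=nE\bigl[\operatorname{Var}(a(\mathbf U^{(1)})\mid\boldsymbol\xi)\bigr]\le n\|a(\mathbf U^{(1)})-a(\boldsymbol\xi^{(1)})\|^2=o(n).$$

*Step 3: the residual sums are close.* Put $\Delta_i=r(\mathbf U^{(i)})-r(\boldsymbol\xi^{(i)})$. By exchangeability,
$$\Bigl\|\sum_i\Delta_i\Bigr\|^2=n\|\Delta_1\|^2+n(n-1)E[\Delta_1\Delta_2].$$
The first term is $o(n)$ by (6), so it remains to show that $E[\Delta_1\Delta_2]=o(1/n)$. Exchangeability and $E[r(\boldsymbol\xi^{(1)})r(\boldsymbol\xi^{(2)})]=0$ give
$$E[\Delta_1\Delta_2]=E\Bigl[\bigl(r(\mathbf U^{(1)})-2r(\boldsymbol\xi^{(1)})\bigr)\,r(\mathbf U^{(2)})\Bigr]. \tag{7}$$

Condition on $(\boldsymbol\xi^{(1)},\mathbf U^{(1)})$, and let $m(\mathbf u)$ count the coordinates $j$ in which $u_j$ lies in the same stratum as $U_j^{(1)}$. By symmetry among runs $2,\dots,n$, the rank $\pi_j(2)$ is uniform on the $n-1$ unused ranks. Different coordinates remain independent. Hence $\mathbf U^{(2)}$ is conditionally uniform on the set $\{m=0\}$, whose volume is $(1-1/n)^d\ge2^{-d}$ for $n\ge 2$. Now
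$$\mathbf 1_{\{m=0\}}=(1-m)+(m-1)^+ .$$
The function $1-m$ is additive, so it is orthogonal to $r$. The function $(m-1)^+$ is at most $d$ and vanishes outside $B=\{m\ge2\}$, a set of volume at most $d^2/n^2$. By the Cauchy–Schwarz inequality,
$$\bigl|E[r(\mathbf U^{(2)})\mid\boldsymbol\xi^{(1)},\mathbf U^{(1)}]\bigr|\le2^dd\int_B|r|\le\frac{2^dd^2}{n}\Bigl(\int_Br^2\Bigr)^{1/2}.$$
Since $r^2$ is integrable, its integral tends to zero uniformly over sets of volume at most $d^2/n^2$. The conditional expectation is therefore bounded by a nonrandom $o(1/n)$. The other factor in (7) has mean absolute value at most $3\|r\|$, so (7) is $o(1/n)$.

As $w=a+r$, Steps 2 and 3 prove (5). The variables $r(\boldsymbol\xi^{(i)})$ are independent and identically distributed with mean zero and variance $\|r\|^2$. The remaining assertions follow from (5), the classical CLT, and Slutsky's lemma. ∎

Applying Proposition 1 to $y$ and $z$ gives
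$$\sigma^2_{\rm LH}=\|RY\|^2=\delta(Y,\mathcal A),\qquad \sigma^2_{\rm CE+LH}=\|RZ\|^2=\delta(Z,\mathcal A). \tag{8}$$

## 4 ASYMPTOTIC COMPARISONS OF THE STRATEGIES

### 4.1 The Dominance Theorem

Call the sampling plan *compatible* with $\mathbf X$ if $\mathbf V$ is a function of $\mathbf X$ and the random numbers $(U_j:j\notin I_X)$. This is so when the inputs are generated from disjoint sets of random numbers. It is also so when $\mathbf X$ is generated first and the other inputs are then sampled conditionally on it with fresh random numbers. For an arbitrary plan, define
$$\kappa=E[(Y-Z)\,AZ].$$

PROPOSITION 2. *Suppose that $E[Y^2]<\infty$, that $\mathbf X$ has the form (1), that $\mathbf C$ has finite variances and the form (2), and that $\boldsymbol\Sigma_D$ is positive definite. Then all five estimators have variance parameters, and the following hold.*

*(a) $\sigma^2_{\rm CE+LH}\le\sigma^2_{\rm CE+CV}\le\min\{\sigma^2_{\rm CE},\sigma^2_{\rm CV}\}$, and $\sigma^2_{\rm LH}\le\sigma^2_{\rm CV}$.*

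*(b) $\hat\theta_{\rm CE+LH}$ asymptotically dominates $\hat\theta_{\rm LH}$ if and only if $2\kappa\le\|R(Y-Z)\|^2$. More precisely,*
$$\sigma^2_{\rm LH}-\sigma^2_{\rm CE+LH}=\|R(Y-Z)\|^2-2\kappa. \tag{9}$$

*(c) If the plan is compatible with $\mathbf X$, then $\kappa=0$, and $\hat\theta_{\rm CE+LH}$ asymptotically dominates all four other estimators.*

PROOF. The variance parameters are given in Section 2.1 and in (3) and (8).

(a) For $j\in J_C-J_X$, the input $V_j$ is independent of $\mathbf X$. Hence
$$D_k=\sum_{j\in J_C\cap J_X}\phi_{k,j}\bigl(F_j^{-1}(U_j)\bigr)+\text{constant}.$$
Thus $\mathcal D\subseteq\mathcal A$, and likewise $\mathcal C\subseteq\mathcal A$. Since $\mathcal D$ contains the constants,
$$\delta(Z,\mathcal A)\le\delta(Z,\mathcal D)\le\operatorname{Var}(Z),\qquad \delta(Y,\mathcal A)\le\delta(Y,\mathcal C).$$
Conditioning on $\mathbf X$ is an $L^2$ contraction that sends $Y$ to $Z$ and $\mathcal C$ into $\mathcal D$. Therefore $\delta(Z,\mathcal D)\le\delta(Y,\mathcal C)$.

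(b) The residual $Y-Z$ is orthogonal to $Z$, and $R$ is an orthogonal projection. So
$$E[RZ\cdot R(Y-Z)]=E[(Z-AZ)(Y-Z)]=-\kappa .$$
Expanding $\|RY\|^2=\|RZ+R(Y-Z)\|^2$ gives (9).

(c) Under compatibility, integrating $Y$ over the random numbers outside $I_X$ leaves a function of $\mathbf X$. By the tower property this function is $Z$. Thus $Y-Z$ is orthogonal to every square-integrable function of $(U_j:j\in I_X)$. One such function is $AZ$, because $E[Z\mid U_j]$ is constant for $j\notin I_X$. Hence $\kappa=0$. ∎

Part (a) contains three of the four comparisons in AW's Proposition 5, as well as their Proposition 4. It does not need their boundedness assumption, or their condition (11) that no nonzero linear combination of the controls be a function of $\mathbf X$.

AW allow CE+LH to have its own plan for generating $\mathbf X$, with inversion on $J_C\cap J_X$. Part (a) covers this case too. Its first inequality uses only that $\mathbf D$ is additive in the random numbers of that plan, while the parameters of CE, CV, and CE+CV depend only on the law of $\mathbf V$.

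### 4.2 Why the Fourth Comparison Needs a Condition

The comparison with LH is false under the printed hypotheses alone, even when both estimators use the same plan.

EXAMPLE 1 (CONTINUED). The response is bounded, (1) and (2) hold, $\operatorname{Var}(D)>0$, and no nonzero multiple of $C$ is a function of $\mathbf X$. Every hypothesis of AW's Proposition 5 is therefore met. We have $RY=\frac12(U_1-\frac12)(U_2-\frac12)$, so $\sigma^2_{\rm LH}=1/576$.

Next, $\operatorname{Var}(V_4)=1/18$. For $j=3,4$, the conditional mean $E[V_4\mid U_j]=(1+U_j^2)/2$ has variance $1/45$. It follows that
$$\sigma^2_{\rm CE+LH}=\frac9{16}\Bigl(\frac1{18}-\frac2{45}\Bigr)=\frac1{160}>\frac1{576}=\sigma^2_{\rm LH}.$$
Here conditioning replaces the additive term $U_3$ by a multiple of $\max\{U_3,U_4\}$, which is not additive. ∎

The next result shows that the case $\kappa=0$ of Proposition 2 covers every plan for which the printed theorem is true for all bounded responses.

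PROPOSITION 3. *Fix a sampling plan and a conditioning vector of the form (1). Then $\hat\theta_{\rm CE+LH}$ asymptotically dominates $\hat\theta_{\rm LH}$ for every bounded response if and only if $\kappa=0$ for every bounded response.*

PROOF. Identity (9) does not involve the controls, and it gives sufficiency. Conversely, suppose that $\kappa\ne0$ for some bounded $Y$. For real $t$, the response $Y_t=Z+t(Y-Z)$ is a bounded function of $\mathbf V$ with $E[Y_t\mid\mathbf X]=Z$. For this response the right side of (9) equals
$$t^2\|R(Y-Z)\|^2-2t\kappa,$$
which is negative when $t$ is small and has the sign of $\kappa$. ∎

## 5 APPLICATION TO ACTIVITY NETWORKS

In the network model of AW, the activity durations are independent and are generated as $V_j=F_j^{-1}(U_j)$. The vector $\mathbf X$ lists the durations outside a chosen cutset, and the controls are durations of selected paths. Thus (1) and (2) hold, and the plan is compatible with $\mathbf X$.

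Suppose that the durations have finite variances and that $\boldsymbol\Sigma_D$ is positive definite. Let $T$ be the network completion time. Proposition 2(c) then gives all four comparisons for the responses $\mathbf 1_{\{T\le t\}}$ studied by AW, so the counterexample does not affect their application. It also gives all four for the possibly unbounded response $Y=T$, since $0\le T\le\sum_jV_j$.

## 6 CONCLUSIONS AND RECOMMENDATIONS

To first order, a Latin hypercube average of a square-integrable response behaves like an independent average of its nonadditive residual. The proof needs the conditional law of one run given another, and no moments beyond the second. The dominance theorem then follows from inclusions of subspaces and one orthogonality identity.

When inputs are dependent, we recommend generating the conditioning vector first and sampling the other inputs from it with fresh random numbers. With such a plan, conditioning cannot increase the variance parameter of Latin hypercube sampling. Our argument keeps the dimension fixed and provides no rate of convergence; both restrictions deserve further study.
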